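# Robust Stable Inversion of Continuous Piecewise Affine Systems: An Exact Criterion and a Steady-State Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable inversion seeks a bounded input under which a plant follows a reference exactly. A square linear system has one for every bounded reference if it has no zeros on the unit circle. This article gives the corresponding criterion for continuous piecewise affine (PWA) models that are square, discrete-time and time-invariant. The property characterized is that every bounded reference has a nonempty, bounded set of stable inverses on every plant that differs from the model by a bounded, continuous, causal error. It holds if and only if (i) the large-signal model has no nonzero bounded motion with zero output, and (ii) an integer homology map constructed from the model is not nilpotent. For rational data, (i) has a finite certificate whenever it holds, and (ii) is then decidable. No relative degree, mode decoupling, hyperbolicity of the components or uniqueness of the inverse is assumed. Given (i), it suffices that the steady-state map have nonzero degree. For stable single-input components with parallel switching surfaces, (ii) says exactly that the two outermost DC gains have the same sign. Under an a priori bound, the steady-state test extends to all continuous nonlinear square models and, in a convexified sense, to discontinuous PWA models.

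## I. Introduction

This article determines when a continuous square PWA model guarantees that the plant it approximates can track every bounded reference exactly, with a bound on all the bounded inputs that do so. This section recalls the problem, reviews earlier work, and lists the contributions.

Feedforward control inverts a model. When the inverse is unstable, stable inversion looks for a bounded solution on the whole time axis and lets the input act in advance of the reference. Iterative learning control (ILC) refines such an input on the physical plant. It can reach zero error only if that plant, which is never known exactly, also has a stable inverse. The useful existence statement is therefore one that survives model error.

The classical nonlinear theory works near a hyperbolic linearization of the zero dynamics [2], [3]. Nonlocal results split those dynamics into parts that converge forward and backward in time [4]. Recent work treats periodic linear systems [5] and models that are invertible by construction [6].

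The closest work is that of Spiegel, Strijbosch, de Rozario, Oomen and Barton [1], who introduced stable inversion for PWA systems. Their formulas allow discontinuous, time-varying models, but need considerable structure. First, the system has one input, state-dependent switching and a common relative degree. Second, one change of basis separates stable from unstable modes in all locations, with no mode on the unit circle. Third, switching sees only one of these two groups of modes. Finally, if it sees the unstable group, existence rests on a predecessor condition that is hard to check beforehand. Varying relative degree, input-dependent switching, multiple inputs and non-hyperbolic modes are all left open in [1].

The present article removes these restrictions from the existence problem for continuous time-invariant square models. It contributes

- **(C1)** a necessary and sufficient condition for the set of stable inverses to be nonempty and bounded under every bounded, continuous, causal model error (Theorem 1);
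- **(C2)** a proof that an a priori bound and a steady-state map of nonzero degree suffice, for any continuous square model (Theorem 2);
- **(C3)** for parallel switching surfaces, a reduction of the topological part of (C1) to the signs of two determinants (Theorem 3); and
- **(C4)** for rational data, a procedure that certifies the condition whenever it holds (Section IV-C).

The tools have a history outside control. Muhamadiev [7] obtained bounded solutions of differential equations from a homogeneous principal part that has nonzero degree and no nonzero bounded solution. Ward [8] used the Conley index for a similar purpose, and exact criteria for three-dimensional equations appear in [9]. The map in (C1) plays the role of the discrete Conley index [10], [11], and the sufficiency argument follows the idea of Ważewski's principle. The proof of (C2) uses the classical congruence for degrees modulo a prime [12], [13]. See [14], [15] for other topological results on difference equations, and [16] for the degree of static PWA maps.

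There are two main difficulties. Without a relative degree, the inverse is not a dynamical system in either direction of time, so there is no map to which an index could be assigned. Necessity also requires turning the vanishing of an algebraic invariant, in any dimension, into an actual causal plant that cannot track.

Section II defines the problem. Section III reduces it to an explicit system. Section IV proves the criteria and discusses their use. Section V gives examples, and Section VI concludes.

## II. System Definition

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is its supremum over $k\in\mathbb Z$. The map $\operatorname{sat}_R$ clips each coordinate to $[-R,R]$.

**Definition 1 (PWA Model).** A model is
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),\tag{1}$$
where $x_k\in\mathbb R^n$, and $f,h$ are affine on each of finitely many polyhedral locations. Write $z_k=(x_k,u_k)$.

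Unless stated otherwise,

- **(A1)** the model is square: $u_k,y_k\in\mathbb R^m$ with $m\ge1$; and
- **(A2)** $f$ and $h$ are continuous.

Locations may depend on the input. A model with direct feedthrough takes the form (1) when its output is stored as a state and the reference is delayed by one sample.

The *large-signal model* is
$$f^\circ(z)=\lim_{t\to\infty}f(tz)/t,\qquad h^\circ(x)=\lim_{t\to\infty}h(tx)/t .$$
These maps are Lipschitz. On the recession cone of each location they equal its linear part, so they are conewise linear. Each closed location is a bounded set plus its recession cone, and hence
$$\beta:=\sup|(f-f^\circ,\,h-h^\circ)|<\infty .$$

**Definition 2 (Model Error).** An *error* $\Delta$ assigns a sequence $\Delta(z)$ to each bounded sequence $z$. Each $\Delta_k(z)$ depends only on the samples $z_j$ with $j\le k$, and is continuous under bounded pointwise convergence of $z$. The error is *bounded* if $\sup_z\|\Delta(z)\|<\infty$. The associated *plant* is
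$$x_{k+1}=f(z_k)+\Delta^x_k(z),\qquad y_k=h(x_k)+\Delta^y_k(z).\tag{2}$$

Errors may thus vary with time and contain unmodeled dynamics.

**Definition 3 (Robust Stable Invertibility).** A *stable inverse* of a reference $r$ is a bounded sequence $z$ satisfying (2) with $y_k=r_k$ for all $k\in\mathbb Z$. The model is *robustly stably invertible* if, for every bounded error and every bounded reference, the set of stable inverses is nonempty and bounded.

The conditions $x_{\pm\infty}=0$ imposed in [1] are treated in Section IV-C.

Introduce the residual
$$F(z)_k=\big(x_{k+1}-f^\circ(z_k),\ h^\circ(x_k)\big).$$
Stable inverses are the bounded solutions of
$$F(z)=D(z),\qquad D=\big(f-f^\circ+\Delta^x,\ \ r-h+h^\circ-\Delta^y\big).\tag{3}$$
For fixed $r$, as $\Delta$ ranges over the bounded errors, so does $D$.

The first half of the criterion is the following condition.

- **(Z)** The only bounded solution of $F(z)=0$ is $z=0$.

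For a linear model, (Z) excludes zeros on the unit circle. For a PWA model it concerns only motions whose output is actually zero. Individual components may have zeros on the circle.

## III. Reduction to an Explicit System

### A. A Priori Bound

**Lemma 1 (Window Inequality).** *Let $F(z)_k$ be any continuous, positively homogeneous, time-invariant function of $(z_k,z_{k+1})$. Then (Z) holds if and only if, for some integer $W\ge1$, every sequence satisfies*
$$2|z_0|\le\max_{|k|\le W}|z_k|+W\max_{-W\le k<W}|F(z)_k|.\tag{4}$$
*In that case there is $\gamma>0$, for instance $\gamma=W$, such that*
$$\|z\|\le\gamma\|F(z)\|\quad\text{for all bounded }z.\tag{5}$$

*Proof.* Applying (4) at every time gives $2\|z\|\le\|z\|+W\|F(z)\|$. This is (5), which implies (Z).

Suppose (4) fails for every $W$. Scale a violating sequence so that $\max_{|k|\le W}|z_k|=1$. Then $|z_0|>1/2$, and its residual on the window is below $1/W$. As $W\to\infty$, a subsequence converges pointwise to a nonzero bounded solution of $F(z)=0$. ∎

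### B. Removing the Relative Degree

Assume (Z) and fix $\gamma$ as in (5). Define
$$g(x)=f^\circ\big(x,\,-2\gamma h^\circ(x)\big).\tag{6}$$
This is the large-signal model under high-gain output feedback. It is usually unstable, and it is used only for analysis, as a substitute for the zero dynamics.

The map $g$ has no nonzero bounded bi-infinite orbit. Indeed, such an orbit, with $u=-2\gamma h^\circ(x)$, has residual $(0,-u/2\gamma)$. Then (5) gives $\|z\|\le\|z\|/2$.

**Lemma 2 (Explicit Form).** *Under (Z), equation (3) has a bounded solution for every bounded error $D$ if and only if*
$$x_{k+1}=g(x_k)+E^x_k(x,v),\qquad v_k=E^v_k(x,v),\qquad v_k\in\mathbb R^m,\tag{7}$$
*has a bounded solution for every bounded error $E$.*

*Proof.* Put $\eta=1/(2\gamma)$ and $F^\eta(z)=F(z)+(0,\eta u)$. The first step is to show that $F$ can be replaced by $F^\eta$. Let $D$ be bounded by $\delta$.

Suppose $F^\eta$ is solvable for all bounded errors. Take $R=\gamma\delta$ and solve $F^\eta(z)=D+(0,\eta\operatorname{sat}_Ru)$. By (5),
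$$\|z\|\le R+\tfrac12\max(\|z\|-R,\,0).$$
Hence $\|z\|\le R$, and $F(z)=D$.

Suppose instead that $F$ is solvable for all bounded errors. Take $R=2\gamma\delta$ and solve $F(z)=D-(0,\eta\operatorname{sat}_Ru)$. Then $\|z\|\le\gamma\delta+R/2=R$, so $F^\eta(z)=D$.

Next make the invertible substitution $v_k=u_k+2\gamma h^\circ(x_k)$. Write $f^\circ(z_k)=g(x_k)+b(x_k,v_k)$. Then $|b|\le\ell|v_k|$, where $\ell$ is a Lipschitz constant of $f^\circ$. The equation $F^\eta(z)=D$ becomes
$$x_{k+1}=g(x_k)+b(x_k,v_k)+D^x_k,\qquad v_k=2\gamma D^y_k .$$
Both here and in (7), the second equation bounds $v$ in advance. Clipping $b$ at a high enough level therefore changes no solution. The relation $E=(D^x+\operatorname{sat}b,\ 2\gamma D^y)$ then converts either problem into the other.

All these modifications are memoryless, so they preserve causality. ∎

### C. The Escape Cone

In this subsection $g$ may be any continuous conewise linear map of $\mathbb R^n$ with no nonzero bounded bi-infinite orbit. Apply Lemma 1 to the residual $x_{k+1}-g(x_k)$. It gives an integer $M$ such that
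$$2|x_0|\le\max_{|k|\le M}|x_k|\quad\text{on every orbit segment},\tag{8}$$
$$\|x\|\le M\sup_k|x_{k+1}-g(x_k)|\quad\text{for every bounded }x.\tag{9}$$

Let $K$ consist of the nonzero endpoints $x_0$ of orbit segments $x_{-M},\dots,x_0$ along which $|x_k|\le\frac32|x_0|$. Define the *escape cone*
$$L=K\cup g(K)\cup\dots\cup g^{M-1}(K).$$
Let $S$ be the set of points with bounded forward orbit, and let $\Omega=\mathbb R^n\setminus S$.

**Lemma 3 (Escape Cone).**

1. *$L\cup\{0\}$ is a finite union of closed polyhedral cones, and $g(L)\subseteq L\subseteq\Omega$.*
2. *Every bounded backward orbit ends in $L\cup\{0\}$.*
3. *$\Omega$ is open, and each compact subset of $\Omega$ is mapped into $L$ by some power of $g$.*

*Proof.* The segments defining $K$, together with the zero segment, form a finite union of closed polyhedral cones. Projections and conewise linear maps preserve this property.

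Let $x_0\in K$. By (8), there is a first $j\in\{1,\dots,M\}$ with $|x_j|\ge2|x_0|$. The $M$ points preceding $x_j$ have smaller norm, so $x_j\in K$. The orbit thus keeps returning to $K$ within $M$ steps with at least twice the norm. This proves 1).

A nonzero bounded backward orbit contains a point whose norm is at least two thirds of its supremum. That point is in $K$, so 2) follows from 1).

If $x\in\Omega$, there is $j\ge M$ with $|g^j(x)|>|g^i(x)|$ for all $0\le i<j$. These inequalities persist near $x$, so $g^j$ maps a neighborhood of $x$ into $K$. Compactness and 1) give 3). ∎

**Definition 4 (Escape Map).** The *escape map* $T$ is the endomorphism that $g$ induces on the integer homology $H_*(\mathbb R^n,L)$.

This group is finitely generated. Up to a shift of degree, it is the reduced homology of the compact polyhedron $L\cap\{|x|=1\}$. If $L$ is empty, the group is $\mathbb Z$ and $T$ is the identity.

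Informally, $T$ records how the dynamics permute the different ways of diverging. For $g(x)=2x$, orbits diverge to the left and to the right, and some orbit is always trapped between them. Here $T=1$. For $g(x)=2|x|$, the two ways merge and $T=0$.

## IV. Robust Stable Inversion of PWA Systems

### A. Exact Criterion

The proofs use standard facts from [17]: homotopy invariance and compact supports of homology, the Künneth formula, and the Hurewicz and Whitehead theorems. The last two imply that a simply connected CW complex with zero reduced homology is contractible.

**Lemma 4 (Trapping).** *Let $g$ be as in Section III-C. If $T$ is not nilpotent, then (7) has a bounded solution for every bounded error $E$. This holds for $v$ of any dimension, and even if $E$ is not causal.*

*Proof.* Since the group is finitely generated, some class $\alpha$ has $T^N\alpha\ne0$ for all $N$. Represent it in a compact pair $(\mathcal B,\mathcal C)$, where $\mathcal B=\{|x|\le\rho\}$ and $\mathcal C\subseteq L$. Then
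$$g^N_*\alpha\ne0\quad\text{in }H_*(\mathbb R^n,\Omega)\text{ for every }N.\tag{10}$$
Otherwise this class would vanish relative to a compact subset of $\Omega$, and part 3 of Lemma 3 would give $T^{N+j}\alpha=0$ for some $j$.

Call a finite sequence a *$\delta$-chain* if $x_{k+1}=g(x_k)+w_k$ with $|w_k|\le\delta$. Take $\delta\le\rho$. A $\delta$-chain from $\mathcal B$ to $S$ can be prolonged backward by zeros and forward by a bounded orbit. By (9), the prolonged sequence is bounded by $M\rho$, whatever the length of the chain.

It follows that, for small $\delta$, no $\delta$-chain leads from $\mathcal C$ to $S$. Otherwise a pointwise limit as $\delta\to0$ would be a bounded forward orbit starting in $\mathcal C\subseteq\Omega$. Fix such a $\delta$. By homogeneity of $g$, the variables can be rescaled so that $\sup\|E\|<\delta$.

Fix $N$. Let $\mathcal I\subset\mathbb R^J$ be the cube of radius $\delta$ in the variables $(w_k,v_k)$, $-N\le k<N$. A point $(\xi,w,v)\in\mathcal B\times\mathcal I$ defines a chain with $x_{-N}=\xi$. Denote its endpoint $x_N$ by $e(\xi,w)$. Extend $(x,v)$ by zeros, and let $\bar E(\xi,w,v)$ list the values $E_k(x,v)$ for $-N\le k<N$. Define
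$$\Theta_t(\xi,w,v)=\big(e(\xi,tw),\ (w,v)-t\bar E(\xi,w,v)\big),\qquad 0\le t\le1 .$$
If $\xi\in\mathcal C$, the first component lies in $\Omega$. If $(w,v)\in\partial\mathcal I$, the second is nonzero. Thus $\Theta_t$ is a homotopy of maps of pairs
$$(\mathcal B,\mathcal C)\times(\mathcal I,\partial\mathcal I)\longrightarrow(\mathbb R^n,\Omega)\times(\mathbb R^J,\mathbb R^J\setminus\{0\}).$$

By (10) and the Künneth formula, $\Theta_0=g^{2N}\times\mathrm{id}$ sends $\alpha\times[\mathcal I]$ to a nonzero class. So does $\Theta_1$, whose image must therefore meet $S\times\{0\}$.

A preimage of such a point solves (7) for $-N\le k<N$. Its chain ends in $S$, so $\|x\|\le M\rho$, and $\|v\|\le\delta$. These bounds do not depend on $N$. A pointwise limit as $N\to\infty$ solves (7) at all times. ∎

**Lemma 5 (A Plant That Cannot Track).** *If $T$ is nilpotent and $m\ge1$, there is a bounded causal error $E$ for which (7) has no bounded solution.*

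*Proof.* Nilpotence implies that $L$ is nonempty. Put
$$X=(L\cup\{0\})\times\mathbb R^m,\qquad X'=X\setminus\{0\},\qquad G=g\times\mathrm{id}.$$
Then $G$ maps $X'$ into itself. The space $X'$ retracts radially onto the compact polyhedron $Y=X\cap\{|(x,v)|=1\}$. This is the $m$-fold suspension of $L\cap\{|x|=1\}$, and in particular it is connected. By the Künneth formula, $G$ acts on its reduced homology as $T$ does, up to a shift of degree. Some power of $G$ therefore kills reduced homology.

Nilpotence on $H_1(\mathbb R^n,L)\cong\tilde H_0(L)$ means that some power of $g$ maps $L$ into a single component. The same power of $G$ factors, up to homotopy, through the $m$-fold suspension of that component. This suspension is simply connected because $m\ge1$. Some power of $G$ therefore also kills the fundamental group.

The homology and fundamental group of the mapping telescope of $X'\xrightarrow{G}X'\xrightarrow{G}\cdots$ are the corresponding direct limits. The telescope is thus simply connected with zero reduced homology, and so is contractible. The compact set $Y$ contracts within a finite stage. Hence, for some $N\ge1$, the map $G^N:Y\to X'$ is homotopic to a constant.

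The unit ball of $X$ is the cone over $Y$. The homotopy therefore defines a continuous map
$$\Psi=(\Psi^x,\Psi^v):X\to X'$$
that equals $G^N$ outside the unit ball. By Tietze's theorem, extend $\Psi$ to $\mathbb R^{n+m}$ so that $\Psi-G^N$ remains bounded. Set
$$E^v_0=v_0-\Psi^v(x_0,v_0),\qquad E^x_{N-1}=\Psi^x(x_0,v_0)-g^N(x_0),$$
and let all other entries of $E$ vanish. This error is bounded, continuous and causal.

Suppose $(x,v)$ is a bounded solution. Up to time $0$, the sequence $x$ is an orbit of $g$, so $(x_0,v_0)\in X$ by part 2 of Lemma 3. The two modified equations give $\Psi(x_0,v_0)=(x_N,0)$. This point lies in $X'$, so $x_N\in L$. From time $N$ onward, $x$ is an orbit starting in $L$ and is unbounded. This is a contradiction. ∎

**Theorem 1 (Exact Criterion).** *A PWA model satisfying (A1)–(A2) is robustly stably invertible if and only if (Z) holds and the escape map $T$ of (6) is not nilpotent.*

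*Proof.* If (Z) fails, the solutions of (3) with $D=0$ contain a ray, so they do not form a bounded set.

If (Z) holds, (5) bounds the solution set for every bounded $D$. By Lemmas 2, 4 and 5, that set is nonempty for every bounded $D$ exactly when $T$ is not nilpotent. ∎

In particular, the answer does not depend on the choice of $\gamma$ or $M$. Nor does it depend on the offsets of the model or its behavior in bounded locations. The criterion also covers errors in the gains.

**Corollary 1 (Input Bound and Gain Errors).** *Suppose the criterion holds, and let an error satisfy $\|\Delta(z)\|\le\delta+\theta\|z\|$ with $\theta\gamma<1$. Then every bounded reference has a stable inverse on the plant (2), and every stable inverse satisfies*
$$\|z\|\le R:=\frac{\gamma(\|r\|+\beta+\delta)}{1-\theta\gamma}.\tag{11}$$

*Proof.* The bound follows from (3) and (5). For existence, apply Theorem 1 to the error $\operatorname{sat}_{\delta+\theta R}\Delta$. The resulting solution satisfies $\|z\|\le\gamma(\|r\|+\beta+\delta+\theta R)=R$, so the clipping is inactive. ∎

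For ILC, this establishes from the model and an error bound that a perfect input exists for the physical plant. Its amplitude is bounded independently of the length of the task.

**Remark 1 (Why Robustness Is Required).** Existence for the error-free model alone is undecidable, even under (Z). It is undecidable whether a rational PWA map, defined on finitely many disjoint closed squares, has an orbit that never leaves them [18], [19]. Extend such a map to a bounded continuous PWA map $\chi$ of the plane. Let $\pi$ be the distance to the squares, clipped at $1$. The model
$$\xi_{k+1}=\chi(\xi_k),\qquad a_{k+1}=2|a_k|+\pi(\xi_k),\qquad y_{k+1}=u_k$$
satisfies (Z). Boundedness forces $a_k=\pi(\xi_k)=0$ for all $k$. By compactness, stable inverses exist exactly when the orbit does. In contrast, the robust property is decidable under (Z), as Section IV-C shows.

### B. Steady-State Test

Often $T$ need not be computed, because constant signals settle the question. The *steady-state map* is
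$$\Phi(x,u)=\big(x-f(x,u),\ h(x)\big).$$
The following classical congruence is used [12], [13]. *If a group of prime order $p$ acts linearly on a Euclidean space, and a proper continuous self-map commutes with the action, then its degree is congruent modulo $p$ to the degree of its restriction to the fixed subspace.*

**Theorem 2 (Steady-State Test).** *Let $f,h$ be any continuous maps satisfying (A1), not necessarily PWA. Write $\tilde F(z)_k=(x_{k+1}-f(z_k),h(x_k))$. Suppose that, for some nondecreasing function $\omega:[0,\infty)\to[0,\infty)$,*
$$\|z\|\le\omega(\|\tilde F(z)\|)\quad\text{for all bounded }z.\tag{12}$$
*If $d=\deg\Phi\ne0$, the model is robustly stably invertible. Moreover, for every prime $p$ not dividing $d$, each $p$-periodic reference has a $p$-periodic stable inverse on the error-free model.*

*Proof.* Let $p$ be such a prime. Restrict $\tilde F$ to $p$-periodic sequences to obtain a self-map $\tilde F_p$ of $\mathbb R^{(n+m)p}$. It is proper by (12) and commutes with the cyclic shift. Its restriction to constant sequences is $\Phi$. Hence $\deg\tilde F_p\equiv d\not\equiv0\pmod p$.

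Put $D=(\Delta^x,\,r-\Delta^y)$. Evaluate $D$ on a $p$-periodic sequence and keep $p$ consecutive samples around time $0$. This defines a bounded continuous map $D_p$. The homotopy $\tilde F_p-tD_p$ is proper, so $\tilde F_p(z)=D_p(z)$ has a solution. When $\Delta=0$ and $r$ is $p$-periodic, this is the periodic inverse claimed.

In general, the solution satisfies the plant equations at those $p$ times. Its residual is periodic, so $\|z\|\le\omega(\sup\|D\|)$. A pointwise limit along primes $p\to\infty$ is a stable inverse. By (12), the same bound holds for every stable inverse. ∎

For a PWA model, (Z) gives (12) with $\omega(t)=\gamma(t+\beta)$. The degree $d$ is then that of the large-signal map $\Phi^\circ$. On a cone $q$ with linear parts $A_q,B_q,C_q$, this map has the matrix
$$P_q=\begin{bmatrix}I-A_q&-B_q\\ C_q&0\end{bmatrix}.$$
To find $d$, choose one generic vector $w$. Add $\operatorname{sign}\det P_q$ over the full-dimensional cones that contain a solution of $P_qz=w$.

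**Corollary 2 (Single Input).** *Let a continuous PWA model with $m=1$ satisfy (Z). Suppose $x\mapsto x-f^\circ(x,u)$ is injective for each $u$, as it is when the state dynamics are contracting. If the large-signal equilibrium outputs for $u=1$ and $u=-1$ have opposite signs, the model is robustly stably invertible.*

*Proof.* The map $(x,u)\mapsto(w,u)=(x-f^\circ(x,u),u)$ is injective and homogeneous. It is therefore open and proper, and hence a homeomorphism. In these coordinates $\Phi^\circ$ has the form $(w,\kappa(w,u))$, where $\kappa(0,\pm1)$ are the two equilibrium outputs. The homotopy $(w,\kappa(tw,u))$ vanishes only at the origin. Thus $d=\pm\deg\kappa(0,\cdot)=\pm1$. ∎

When all switching surfaces are parallel, the large-signal model retains only the two outermost components. This includes a linear system in feedback with one scalar nonlinearity, such as a one-sided spring, dead zone or saturation. For this class the steady-state test is also necessary.

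**Theorem 3 (Parallel Switching Surfaces).** *Let (A1)–(A2) hold, and let the large-signal model have two components, labeled $\pm$, separated by a hyperplane. The model is robustly stably invertible if and only if (Z) holds and*
$$\det P_+\det P_->0.\tag{13}$$
*Suppose also that $A_\pm$ are Schur stable. Then (13) says that the DC gains $C_\pm(I-A_\pm)^{-1}B_\pm$ have nonzero determinants of the same sign. If (Z) holds and (13) fails, some constant reference has no stable inverse even on the error-free model.*

*Proof.* Condition (Z) is necessary by Theorem 1, so assume it. Both $P_\pm$ are nonsingular. Otherwise a null vector or its negative would lie in the relevant half-space and give a constant solution of $F(z)=0$.

The two matrices agree on the hyperplane. If (13) holds, they send their half-spaces to opposite sides of its image. Then $\Phi^\circ$ is a homeomorphism, and Theorem 2 applies.

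Otherwise they send both half-spaces to the same side. There is then $\lambda=(\lambda_x,\lambda_y)\ne0$ with $\lambda^T\Phi^\circ\ge0$ everywhere. For every bounded $z$,
$$\sum_{k=0}^{N-1}\lambda^TF(z)_k=\sum_{k=0}^{N-1}\lambda^T\Phi^\circ(z_k)+\lambda_x^T(x_N-x_0)\tag{14}$$
is bounded below uniformly in $N$. So (3) has no bounded solution for $D\equiv-\lambda$.

If $A_\pm$ are Schur stable, then $\det(I-A_\pm)>0$, and the Schur complement formula gives the statement about DC gains. The map $x\mapsto x-f^\circ(x,0)$ is then onto, which forces $\lambda_y\ne0$. Take $\Delta=0$ and $r\equiv-t\lambda_y$. For large $t$, (3) gives $\lambda^TF(z)_k\le-1$ at all times, contradicting (14). ∎

Discontinuous models need a weaker notion of solution. For instance, $y_{k+1}=u_k+\operatorname{sign}u_k$ never produces the output $1/2$. In the *convexified model*, $(f,h)$ at a point $z$ may be any convex combination of the affine pieces whose closed locations contain $z$. This changes the model only on its discontinuities.

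**Corollary 3 (Discontinuous Models).** *Consider a square PWA model without (A2). Suppose (12) holds for all choices of convexified values. Suppose also that $\Phi$ has nonzero degree when $(f,h)$ is averaged over balls of any sufficiently small radius $\varepsilon$. Then every bounded reference has a stable inverse on the convexified model.*

*Proof.* Finitely many closed polyhedra with no common point cannot all meet arbitrarily small balls, since the linear program minimizing the radius attains its minimum. So for small $\varepsilon$, the closed locations meeting the $\varepsilon$-ball around any $z$ have a common point $z'$. Hoffman's bound [20] states that the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. It gives $|z'-z|=O(\varepsilon)$, uniformly in $z$.

The averaged value at $z$ is thus within $O(\varepsilon)$ of a convexified value at $z'$. Replacing every $z_k$ by $z_k'$ shows that, for small $\varepsilon$, the averaged model satisfies (12) with the function $\omega(t+1)+1$. Theorem 2 gives stable inverses bounded uniformly in $\varepsilon$. A pointwise limit solves the convexified model, whose graph is closed. ∎

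### C. Practical Considerations

*Verifying (Z).* For rational data and fixed $W$, inequality (4) reduces to finitely many linear programs. Trying $W=1,2,\dots$ terminates exactly when (Z) holds, and supplies $\gamma$.

A cheaper sufficient test is to find a quadratic form $V$, of any signature, with
$$V(f^\circ(z))-V(x)+|h^\circ(x)|_2^2\ge\varepsilon|z|_2^2,\qquad\varepsilon>0 .$$
Summing along a bounded solution of $F(z)=0$ shows that it is square summable. The boundary terms then vanish, which gives $z=0$. The inequality is needed for each component only on its own cone, and can be imposed by linear matrix inequalities.

*Deciding nilpotence.* Once (Z) is certified, the same search finds $M$. The cone $L$ is obtained by polyhedral projection, and $T$ by triangulation and simplicial homology. Let the homology group have rank $b$ and a torsion subgroup of order $\tau$. If $T$ is nilpotent, $T^b$ maps into the torsion subgroup, and each further power at least halves a nonzero image. Hence $T$ is nilpotent exactly when $T^{b+\lceil\log_2\tau\rceil}=0$. The procedure is finite, but no efficiency is claimed for it.

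*Pre- and post-actuation.* Suppose the only stable inverse of $r=0$ on the error-free model is $z=0$. Then $r_k\to0$ as $k\to\pm\infty$ implies $z_k\to0$ for every stable inverse, because any limit of distant shifts of $z$ is a stable inverse of $r=0$. This recovers the boundary conditions of [1].

For conewise linear models the hypothesis is just (Z), and (4) gives a rate. If $r$ vanishes outside an interval, then $|z_k|\le2^{-j}\gamma\|r\|$ at distance greater than $jW$ from that interval.

*Computing an input.* On any finite horizon, the model equations with $y_k=r_k$ and $|z_k|\le R$ form a mixed-integer linear feasibility problem. Under the criterion, Corollary 1 guarantees feasibility and supplies $R$. Rounding a solution to a grid of mesh $\varepsilon$ leaves residuals of size $O(\varepsilon)$. Dynamic programming on that grid therefore finds a trajectory with such residuals, at a cost linear in the horizon and exponential in $n+m$.

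## V. Validation: Worked Examples

### A. Varying Relative Degree and Zeros on the Unit Circle

Consider
$$y_{k+1}=\max(u_k,0)+\psi(u_{k-1})+u_{k-2},\qquad\psi(u)=\min(u,3u),$$
with state $(y_k,u_{k-1},u_{k-2})$. It has four components.

| Signs of $u_k,\ u_{k-1}$ | Relative degree | Zeros |
|---|---|---|
| $+,\ +$ | 1 | $e^{\pm2\pi i/3}$ |
| $+,\ -$ | 1 | $(-3\pm\sqrt5)/2$ |
| $-,\ +$ | 2 | $-1$ |
| $-,\ -$ | 2 | $-1/3$ |

Switching depends on the input, the relative degree varies, and two components have zeros on the unit circle. Inverses are not unique: $r\equiv3$ is tracked by $u_k=1+t\cos(2\pi k/3)$ for every $|t|\le1$.

For a bounded input that tracks $r$, let $a$ and $b$ be the suprema of its positive and negative parts. Solving for $\psi(u_{k-1})$ gives
$$a\le\|r\|+b,\qquad 3b\le\|r\|+2a .$$
Hence $\|u\|\le4\|r\|$, and (Z) holds. The equilibrium outputs for $u=\pm1$ are $3$ and $-4$. By Corollary 2, every bounded reference can be tracked exactly, on the model and under every bounded error.

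### B. Hyperbolic Components Without an Inverse

Both components of $y_{k+1}=u_k-2|u_{k-1}|$ are stable and have one zero, at $\pm2$. Condition (Z) holds, because $|u_k|$ doubles at each step when the output is zero. The DC gains are $-1$ and $3$, so Theorem 3 predicts a constant reference that cannot be tracked. Indeed, $r\equiv1$ forces $u_k=2|u_{k-1}|+1$, which diverges.

### C. Inverses That the Degree Does Not Detect

Let $u=(a,b)\in\mathbb R^j\times\mathbb R$ and $y_{k+1}=u_k-\varphi(u_{k-1})$, where $\sigma=\pm1$ and
$$\varphi(a,b)=2\big(\sigma s,\ \max(b-|a|,0)\big),\qquad s_i=\operatorname{sign}(a_i)\max(|a_i|-|b|,0).$$
The range of $\varphi$ is the union of the subspace $\{b=0\}$ and the ray $\{a=0,\ b\ge0\}$. On this set $\varphi$ is a homeomorphism that doubles norms. So (Z) holds, and the escape cone of $\varphi$ is this set without the origin. It is disconnected, so the escape map is an automorphism of a nonzero group.

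Let $p_k$ be the state that stores $u_{k-1}$. The plant equations take the form (7) with $g=\varphi$, state $p_k$, $v_k=(u_k-p_{k+1},\,y_k)$ and a bounded noncausal error. Lemma 4 shows that the model is robustly stably invertible. Now take the constant reference $r\equiv(0,1)$.

For $j=1$ and $\sigma=-1$, an equilibrium would need $a=0$ and $b=2\max(b,0)+1$, which is impossible. The reference is tracked instead by the oscillating input $u_k=(2(-1)^k,\,1)$.

For $j=2$ and $\sigma=1$, a solution diverges once $b_k>|a_k|$, so periodic solutions have $b_k\equiv1$ and $a_k\ne0$. Each coordinate of $a$ then follows a monotone map with fixed points $0$ and $\pm2$. The only periodic solutions are thus eight equilibria. Four have one expanding direction and four have two, so their signs cancel at every period. The degree of every periodic problem is zero, although the model is robustly stably invertible. The escape map in Theorem 1 therefore cannot be replaced by these degrees.

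## VI. Conclusion

For continuous, square, time-invariant PWA models, robust stable invertibility is equivalent to two conditions on the large-signal model. The first is the counterpart of having no zeros on the unit circle. The second, non-nilpotence of the escape map, is automatic in the linear case. Given the first, it follows from a steady-state test, and for parallel switching surfaces it is equivalent to that test. Relative degree, decoupling and hyperbolicity of the components play no role in existence.

Several questions remain. The results give no closed-form inverse of the kind obtained in [1], and for discontinuous models they give only convexified solutions. The search for a certificate of (Z) does not terminate when (Z) fails. Finally, (Z) is necessary for the set of stable inverses to be bounded, and a criterion for existence alone when (Z) fails is left open.
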